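# Dimension Reduction in Mixed-Curvature Embedding Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of Euclidean, spherical and hyperbolic spaces are a standard way to embed data whose curvature varies. Each of these three geometries has a Johnson–Lindenstrauss lemma, which compresses $n$ points to $O(\varepsilon^{-2}\log n)$ dimensions with error $\varepsilon$. We show that the lemma fails for their products, and we find the law that replaces it. Preserving all distances among $n$ points of the unit ball up to $\varepsilon$ takes dimension $e^{\Theta(1/\sqrt\varepsilon)}\log n$, for small $\varepsilon$ and $n\ge e^{1/\sqrt\varepsilon}$. The upper bound is attained by a gated layer that aggregates in the tangent space. The lower bound holds even if the target factors have unlimited dimension and variable, pinched curvature.

## 1 Introduction

Hyperbolic embeddings suit hierarchical data [1], while spherical embeddings suit cyclic data. Many graphs contain both kinds of structure, so Gu et al. [2] proposed embedding them in a product of spaces with different curvatures. These products are now also used as feature spaces for graph neural networks [3]. A basic question is how many dimensions they need. Can an embedding with many factors be compressed into a small product without changing its distances?

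For a single geometry the answer is yes. The Johnson–Lindenstrauss (JL) lemma [4] gives dimension $O(\varepsilon^{-2}\log n)$ in Euclidean space, and the optimal bounds are known for multiplicative and additive error [5–7]. Random projections also preserve angles [8], which covers spheres. The closest work to ours is the hyperbolic JL lemma of Benjamini and Makarychev [9], with recent constructions in [10, 11]. Applied to a product, these results shrink each factor but keep the number of factors. The only general bound we know on that number is $\binom n2$, from Carathéodory's theorem.

Reducing the number of factors means squeezing many curved features into a few. Balla [12] studied a similar bottleneck, over-squashing, in Riemannian graph neural networks. The idea there is to pass features through logarithmic and exponential maps, and to control their sensitivity by curvature comparison. The resulting factor $\sinh(\sqrt{|\kappa|}\,r)/(\sqrt{|\kappa|}\,r)$ depends on the radius $r$ of a feature relative to the curvature $\kappa$. The same quantity appears in our estimates, and we follow [12] in allowing variable curvature between two bounds. Standard comparison geometry tells us at which radii a feature can be handed from one factor to another, and it also limits how many features one factor can carry.

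We obtain matching bounds. The dependence on $n$ remains logarithmic, but the dependence on accuracy becomes $e^{\Theta(1/\sqrt\varepsilon)}$. At error $\varepsilon\asymp1/\log^2n$, each single geometry needs only $O(\log^5 n)$ dimensions, while products can need $\Omega(n)$ factors.

## 2 Mixed-Curvature Sketches

Appendix A collects the geometric facts we use. A *space form* is $\mathbb R^q$, the sphere $\mathbb S^q_s$ of curvature $1/s^2$, or the hyperbolic space $\mathbb H^q_s$ of curvature $-1/s^2$. We call $s$ its *scale*. A *product space* is a finite product of space forms, with
$$d(x,y)^2=\sum_i d(x_i,y_i)^2 .$$
Every space has a base point $o$, and we write $|x|=d(o,x)$. The letters $c,C$ denote positive absolute constants that may change between lines.

Let $D(n,\varepsilon)$ be the least integer with the following property. Every set of at most $n$ points in the unit ball of any product space maps into a product space of total dimension at most $D(n,\varepsilon)$, with each distance changed by at most $\varepsilon$. The target and the map may depend on the points.

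Our sketch first splits each source factor into *pieces* $g_j$, each taking values in one of four fixed space forms $N_j$. For each of these four spaces $N$, it then computes
$$F_N(x)=\exp_o\Big(\operatorname{clip}_K\Big(\sum_{j:\,N_j=N}\chi_j\log_o g_j(x)\Big)\Big).\tag{1}$$
Here the $\chi_j\in\{0,1\}$ are random, and $\operatorname{clip}_K$ projects onto the ball of radius $K$. At the antipode of a sphere, $\log_o$ denotes any shortest preimage under $\exp_o$. This is the tangent-space aggregation of [13, 14] that is analyzed in [12], with a random sparse row in place of the adjacency matrix.

## 3 Dimension Analysis

A factor in which $x$ has radius $r$ should be sampled with probability proportional to $r^2$. However, $r$ depends on $x$, and the sample must be the same for all points. We therefore make each piece responsible for one window of radii.

**Lemma 1.** *Let $W\ge4$, $0<\xi\le1/10$, $K=e^W\xi^{-3}$ and $q=\lceil\xi^{-6}\rceil$. Let $X$ be a finite subset of a space form. There are numbers $\lambda_t=\lambda_0e^{tW}>0$, spaces $N_t\in\{\mathbb R^q,\mathbb S^q_1,\mathbb H^q_1,\mathbb H^q_{1/K}\}$ and random maps $g_t:X\to N_t$, for $t\in\mathbb Z$, such that for all $x,y\in X$:*

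*(a) $|g_t(x)|\le K$, and $g_t(x)=o$ unless $\lambda_t/K\le|x|\le K\lambda_t$;*

*(b)* $\displaystyle\Big|\Big(\mathbb E\sum_t\lambda_t^2\,d(g_t(x),g_t(y))^2\Big)^{1/2}-d(x,y)\Big|\le\frac{8}{W^2}\,d(x,y)+C\xi(|x|+|y|).$

The proof is in Appendix C. Consecutive windows are joined along a logarithmic spiral, a device used for normed spaces in [15, 16]. The new difficulty is that rescaling a radius changes angular distances by a ratio of hyperbolic sines. We turn the spiral only at radii where the space is nearly flat or nearly a tree, and pause it in between. In the tree range we re-encode directions using random hyperplanes [17]. Sampling the pieces by magnitude, as in streaming algorithms [18], then gives the upper bound.

**Theorem 1.** *Let $0<\varepsilon,\eta\le1/2$, and let $X$ be a set of $n\ge2$ points in the unit ball of a product space. There is a map $F$ from $X$ into a product space of dimension at most $e^{C/\sqrt\varepsilon}\eta^{-C}\log n$ such that*
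$$|d(F(x),F(y))-d(x,y)|\le\varepsilon\,d(x,y)+\eta\qquad\text{for all }x,y\in X.$$
*The map consists of rescaled independent copies of (1), and the target has at most four distinct curvatures.*

The proof is in Appendix D. If the ratio of the largest to the smallest distance in $X$ is $\Delta$, then taking $\eta=\varepsilon/\Delta$ gives distortion $1+O(\varepsilon)$ in dimension $e^{C/\sqrt\varepsilon}\Delta^C\log n$ for small $\varepsilon$.

We next show that no method avoids the exponential term, even with a larger class of targets. For $\Lambda\ge1$, call a complete connected Riemannian manifold *$\Lambda$-admissible* if one of the following holds:

- its sectional curvature is nonnegative;
- it is simply connected, with sectional curvature in $[-1/s^2,\,-1/(\Lambda s)^2]$ for some $s>0$.

Every space form is $1$-admissible.

Let $Y$ be the *tripod*: three half-lines glued at $o$, with points $e_1,e_2,e_3$ at distance one from $o$. Let $G\subset Y\times Y$ consist of the 25 points
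$$o,\quad A_i=(e_i,o),\quad B_i=(o,e_i),\quad \tfrac12A_i,\quad\tfrac12B_i,\quad M_{ij}=\big(\tfrac12e_i,\tfrac12e_j\big),\quad P_i=\big(\tfrac1{\sqrt2}e_i,\tfrac1{\sqrt2}e_i\big).$$
The *defect* of a map $f$ on $G$ is
$$\delta(f)=\max\Big|d(f(x),f(z))-\frac{d(x,z)}{d(x,y)}\,d(f(x),f(y))\Big|,$$
where the maximum is over distinct $x,z,y\in G$ with $d(x,z)+d(z,y)=d(x,y)$.

**Lemma 2.** *Let $f$ map $G$ into a $\Lambda$-admissible manifold. Let $a,b,p$ be the distances from $f(o)$ to $f(A_1),f(B_1),f(P_1)$. Then*
$$\min(a,b)\le C\Lambda\,\delta(f),\qquad p\le\frac{\max(a,b)}{\sqrt2}+C\Lambda\,\delta(f).$$

Thus a factor with small defect carries at most one of the two tripods. The proof, in Appendix E, uses both curvature bounds. We apply the lemma at every node of a binary tree of tripods, described in Appendix B. Each factor can follow only one path down this tree, while the root depends equally on all the leaves.

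**Theorem 2.** *There are absolute constants $c,m_0>0$ such that the following holds. Let $L\ge0$ be an integer, let $m\ge m_0$ be even, and suppose $\Lambda(L+1)\sqrt\varepsilon\le c$. There is a set of at most $2^{L+m+6}$ points in the unit ball of a product of hyperbolic planes, such that any map into a product of $k$ $\Lambda$-admissible manifolds that changes distances by at most $\varepsilon$ has*
$$k\ge c\,m\,2^L .$$

The proof is in Appendix F. Recursive constructions and uniform convexity have precedents in the lower bounds for $\ell_1$ [19, 20]. Theorem 2 counts factors, whatever their dimensions. Some condition such as pinching is therefore needed, since the source is itself a single manifold of nonpositive curvature.

**Corollary 1.** *There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $n\ge e^{1/\sqrt\varepsilon}$,*
$$e^{c/\sqrt\varepsilon}\log n\ \le\ D(n,\varepsilon)\ \le\ e^{C/\sqrt\varepsilon}\log n .$$
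*Moreover, $D(n,\varepsilon)\ge cn$ for large $n$ and $\varepsilon\le c/\log^2n$.*

*Proof.* For the upper bound, take $\eta=\varepsilon$ in Theorem 1. For the lower bound, use Theorem 2 with $L=\lfloor c'/\sqrt\varepsilon\rfloor$ for a small constant $c'$, and let $m$ be the largest even integer at most $\log_2n-L-6$. Then $m\ge\frac12\log_2n\ge m_0$. For the last claim, fix an even $m\ge m_0$ and take $L=\lfloor\log_2n\rfloor-m-6$. ∎

After rescaling, an embedding of distortion $1+\varepsilon$ has additive error at most $2\varepsilon$ on the unit ball. So there is also no multiplicative JL lemma for products with dimension $\operatorname{poly}(1/\varepsilon,\log n)$, even when all source factors are hyperbolic planes of the same curvature.

## 4 Scale-Free Results

The additive term in Theorem 1 cannot be removed. It becomes unnecessary if the distortion is allowed to grow slowly with $n$.

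**Theorem 3.** *Let $n\ge4$.*

*(a) Some set of at most $n$ points in a product space needs $\lfloor(n-1)/3\rfloor$ factors in every embedding into a product space with distortion at most $1.4$.*

*(b) Every $n$-point subset of a product space embeds into $\mathbb R^{O(\log n)}$ with distortion $O(\sqrt{\log\log n})$.*

The proof is in Appendix G. Part (b) builds on Matoušek's embedding of trees [21]. Its distortion is optimal for Euclidean targets, by Bourgain's lower bound for binary trees [22].

## 5 Discussion

Mixed-curvature embeddings of bounded radius can be compressed to logarithmic dimension, regardless of the number, dimensions and curvatures of their factors. The cost of accuracy is much higher than in any single geometry. In the range of Corollary 1, a budget of $k\log n$ dimensions gives worst-case error of order $1/\log^2k$, whereas a single geometry achieves $O(1/\sqrt k)$.

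Several questions remain. We do not determine the constant in the exponent, and the constants in our sketch are too large for direct use. We do not know whether the factor $\Delta^C$ can be made polylogarithmic. For unbounded $\Delta$, Theorem 3 leaves open the distortions between $1.4$ and $\sqrt{\log\log n}$. Finally, our lower bound weakens as $\Lambda$ grows, so manifolds with strongly varying curvature, as envisioned in [12], might compress better.

## A Riemannian Geometry

### A.1 Polar Coordinates

Write $(r,\omega)$ for $\exp_o(r\omega)$, where $\omega$ is a unit vector. If $\omega$ is not unique, fix any choice. Let $\operatorname{sn}(r)$ be $r$, $s\sin(r/s)$ or $s\sinh(r/s)$ in the three geometries. The differential of $\exp_o$ preserves radial lengths and multiplies angular lengths by $\operatorname{sn}(r)/r$. So turning $\omega$ through an angle $\gamma$ moves the point by at most $\gamma\operatorname{sn}(r)$.

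Let $d$ be the distance between $(a,\omega)$ and $(b,\omega')$, and let $u=|\omega-\omega'|/2$. The law of cosines reads
$$\operatorname{sn}^2(d/2)=\operatorname{sn}^2((a-b)/2)+u^2\operatorname{sn}(a)\operatorname{sn}(b).\tag{2}$$

### A.2 Flat and Tree Ranges

If $a,b\le\xi s$ with $\xi\le1/10$, then (2) shows that $d$ is $1+O(\xi^2)$ times the Euclidean distance $|a\omega-b\omega'|$.

In $\mathbb H_s$, for all $a$ and $b$,
$$d=a+b-2\min\{a,\,b,\,s\log(1/u)\}+O(s).\tag{3}$$
Indeed, for $s=1$, (2) gives $\cosh d=(1-u^2)\cosh(a-b)+u^2\cosh(a+b)$. This lies between the maximum and the sum of $\cosh(a-b)$ and $u^2\cosh(a+b)$. Taking logarithms gives (3).

### A.3 Curvature Bounds

Suppose a complete manifold has curvature at least $-1/s^2$, where $s=\infty$ is allowed. If minimizing geodesics of lengths $a,b$ leave a point at an angle of at most $2\pi/3$, the distance between their endpoints satisfies
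$$d\le a+b-c\min\{a,b,s\}.\tag{4}$$
To see this, cut the corner at distance $h=\min\{a,b,s\}$. By Toponogov's hinge theorem [23], the shortcut is no longer than in the model space. By (2), its length is then at most $2s\operatorname{arcsinh}(\frac{\sqrt3}2\sinh(h/s))\le(2-c)h$.

A complete simply connected manifold of curvature at most $-1/\rho^2$ satisfies the four-point condition [24, III.H.1]:
$$d(w,z)+d(x,y)\le\max\{d(w,x)+d(z,y),\ d(w,y)+d(z,x)\}+C\rho.\tag{5}$$

## B Example: A Binary Tree of Tripods

Let $I$ be a set of $m2^L$ coordinates, and work in the $\ell_2$-product $Y^I$. For nonempty $S\subseteq I$, define $\iota_S:Y\to Y^I$ by placing $y/\sqrt{|S|}$ in each coordinate of $S$ and $o$ elsewhere. This is an isometric embedding. Put $P_S=\iota_S(e_1)$.

A *split* is a partition $S=U\sqcup V$ with $|U|=|V|$. Together, $\iota_U$ and $\iota_V$ embed $Y\times Y$ isometrically. So each split gives an isometric copy of $G$ in which
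$$A_1=P_U,\qquad B_1=P_V,\qquad P_1=P_S.$$

Halve $I$ recursively to get a binary tree of depth $L$, whose leaves are sets of size $m$. Let $X$ be the union of the copies of $G$ given by the splits of this tree and by *all* splits of each leaf. Then $X$ lies in the unit ball, and
$$|X|\le25(2^L+2^{L+m})\le2^{L+m+6}.$$

Finally, map $Y$ onto three rays at angles $2\pi/3$ in $\mathbb H_s^2$. This preserves radii and, by (3), changes distances by $O(s)$. For small enough $s$, we obtain a copy of $X$ in the unit ball of $(\mathbb H_s^2)^I$ with all distances changed by at most $\varepsilon$.

## C Proof of Lemma 1

Rescale so that a curved source has scale one, and put $\lambda_t=e^{tW}$. Undoing the rescaling only changes $\lambda_0$.

**Step 1: radii.** Define
$$\phi(r)=\frac1W\begin{cases}\log(r/\xi^2)&r\le\xi^2,\\0&\xi^2\le r\le\xi^{-2},\\\log(r\xi^2)&r\ge\xi^{-2}.\end{cases}$$
Let $\theta_t(r)=\cos(\frac\pi2(\phi(r)-t))$ if $|\phi(r)-t|\le1$, and $\theta_t(r)=0$ otherwise. Let $R_t(r)=\int_0^r\theta_t$, which is nondecreasing. These functions have the following properties:

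- $\theta_t$ vanishes outside $[\lambda_t/(\xi K),\ \xi K\lambda_t]$.
- For $t<0$, $\theta_t$ vanishes above $\xi^2$. For $t>0$, it vanishes below $\xi^{-2}$.
- $R_0(r)\le r$ always, and $R_0(r)\ge r-\xi^2$ for $r\le\xi^{-2}$.

The vector $\theta(r)=(\theta_t(r))_t$ has unit $\ell_2$ norm, so $R=(R_t)_t$ is $1$-Lipschitz. Also $\|\theta(r)-\theta(a)\|\le\frac\pi{2W}|\log(a/r)|$, and hence
$$\langle\theta(r),\theta(a)\rangle\ge1-2W^{-2}\log^2(a/r).$$
Let $0\le z\le b\le a$. The function $\log^2(a/r)$ decreases on $(0,a]$ and has mean $2$ there. Its integrals over $[z,a]$ and $[z,b]$ are therefore at most $2(a-z)$. Pairing with $\theta(a)$ gives
$$(1-8W^{-2})(a+b-2z)\le\|R(a)+R(b)-2R(z)\|\le a+b-2z.\tag{6}$$

**Step 2: directions.** We define $f_t(r,\omega)=(R_t(r),\Psi_t(\omega))$, at first with no bound on the target dimension.

If the source is flat or $t<0$, the target is flat and $\Psi_t(\omega)=\omega$. If the source is a sphere, then $f_0$ maps to the unit sphere with $\Psi_0(\omega)=\omega$, and $f_t\equiv o$ for $t>0$. It remains to treat a hyperbolic source and $t\ge0$.

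Draw independent uniformly random hyperplanes through the origin of the tangent space. Let $\tau(\omega,\omega')$ be the logarithm of the index of the first one that separates $\omega$ from $\omega'$, with $\tau(\omega,\omega)=\infty$. This index $T$ is geometric, with parameter $p$ equal to the angle divided by $\pi$. We have $p\le u\le\pi p/2$, as well as $\Pr(Tp\le z)\le z$ and $\Pr(Tp\ge z)\le1/z$. With $\sigma=\log(1/u)$, it follows that
$$\mathbb E(\tau-\sigma)^2\le C.\tag{7}$$
We read $\tau-\sigma$ as zero when $\omega=\omega'$.

Let $h:[0,\infty]\to[0,1]$ be nonincreasing with $h(\infty)=0$. For each $z>0$, the relation $h(\tau(\omega,\omega'))<z$ is an equivalence relation. Integrating its indicator over $z\in(0,1)$ shows that $1-h(\tau)$ is a positive semidefinite kernel. So there are unit vectors $E_h(\omega)$ with $|E_h(\omega)-E_h(\omega')|^2=2h(\tau)$. The formulas below specify $h$ at finite arguments.

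- For $t>0$, the target is hyperbolic of scale $s_t=\lambda_t/K$. We set $\Psi_t=E_h$ with $h(\tau)=e^{-2R_t(\tau)/s_t}$.
- For $t=0$, the target is hyperbolic of scale one. With $\beta=e^{-2R_0(\xi^{-2})}$, we set
$$\Psi_0(\omega)=\big(\sqrt{1-\beta}\,\omega,\ \sqrt\beta\,E_h(\omega)\big),\qquad h(\tau)=\beta^{-1}e^{-2R_0(\max\{\tau,\xi^{-2}\})}.$$

The angle between $\Psi_0(\omega)$ and $(\omega,0)$ is at most $2\sqrt\beta$. By Appendix A.1, for $r\le1/\xi$, replacing the former by the latter moves $f_0(r,\omega)$ by at most
$$2\sqrt\beta\sinh r\le2e^{1-\xi^{-2}}\,re^{1/\xi}\le\xi r.\tag{8}$$

**Step 3: distances.** Let $x=(a,\omega)$ and $y=(b,\omega')$ with $a\ge b$. Write $d=d(x,y)$ and $d_t=d(f_t(x),f_t(y))$. We claim that
$$\Big|\Big(\mathbb E\sum_td_t^2\Big)^{1/2}-d\Big|\le8W^{-2}d+C\xi a.\tag{9}$$

*Case 1: the source is flat, or $a\le\xi$.* By (8) and Appendix A.2, we may treat every target as flat with $\Psi_t(\omega)=\omega$, at a cost of $C\xi a$. We may treat the source as flat at the same cost. Then
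$$\sum_td_t^2=(1-u^2)\|R(a)-R(b)\|^2+u^2\|R(a)+R(b)\|^2,$$
while $d^2=(1-u^2)(a-b)^2+u^2(a+b)^2$. Now apply (6) with $z=b$ and with $z=0$.

*Case 2: the source is curved and $\xi<a\le1/\xi$.* The terms with $t>0$ vanish, and those with $t<0$ have total norm at most $2\xi^2$. The bounds on $R_0$ and (8) give $|d_0-d|\le2\xi^2+2\xi a$. Since $\xi^2\le\xi a$, (9) follows.

*Case 3: the source is curved and $a>1/\xi$.* Since $a>\pi$, the source is hyperbolic. Put $z=\min\{b,\sigma\}$ and $v=R(a)+R(b)-2R(z)$. By (3), $d=a+b-2z+O(1)$. We compare $(d_t)_t$ with $v$.

For $t<0$, both vectors have norm at most $2\xi^2$.

For $t>0$, (3) and the monotonicity of $R_t$ give
$$d_t=R_t(a)+R_t(b)-2R_t(\min\{b,\tau\})+O(s_t).$$
There is no error unless $R_t(a)>0$, which forces $s_t\le\xi a$. The $s_t$ form a geometric sequence, so these errors sum to $O(\xi a)$. Since $R$ is $1$-Lipschitz, replacing $\tau$ by $\sigma$ costs at most $2|\tau-\sigma|$ in norm.

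For $t=0$, let $u_0=|\Psi_0(\omega)-\Psi_0(\omega')|/2$. If $\omega\ne\omega'$, then
$$\log(1/u_0)=\min\{\sigma,\ R_0(\max\{\tau,\xi^{-2}\})\}+O(1)=R_0(\sigma)+O(1+|\tau-\sigma|).$$
For $\sigma\ge\xi^{-2}$, the second equality holds because $R_0$ is $1$-Lipschitz and $R_0(\sigma)\le\sigma$. For $\sigma<\xi^{-2}$, both the minimum and $R_0(\sigma)$ lie in $[\sigma-1,\sigma]$. So (3) gives $d_0=v_0+O(1+|\tau-\sigma|)$. If $\omega=\omega'$, then $d_0=v_0$ exactly.

By (7) and $1<\xi a$, we conclude that $(\mathbb E\|(d_t)_t-v\|^2)^{1/2}\le C\xi a$. Then (6) gives (9).

**Step 4: truncation.** Reset $f_t(x)$ to $o$ whenever $|x|>K\lambda_t$. This moves it by at most $\xi K\lambda_t$. The sum of these amounts over the affected $t$ is at most $2\xi|x|$, so (9) still holds.

**Step 5: dimension.** In each target, keep the radius and replace the direction $\psi$ by $Q\psi/|Q\psi|$. Here $Q$ has $q$ rows and independent $\mathcal N(0,1/q)$ entries.

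On a fixed plane, $\mathbb E\|Q^\top Q-I\|_F^2=6/q$. So, except with probability $6\xi^2$, $Q$ has condition number $1+O(\xi^2)$ on the span of two given directions. It then changes their angle, and their chord, by a factor $1+O(\xi^2)$. By (2), $\operatorname{sn}(d_t/2)$ changes by such a factor too. Hence $d_t$ changes by $O(\xi)d_t$. For spheres, this uses that $\arcsin$ is Lipschitz near zero and $\frac12$-Hölder everywhere.

On the exceptional event, $d_t$ changes by at most $R_t(a)+R_t(b)$. The expected squared change is therefore at most $C\xi^2(R_t(a)+R_t(b))^2$. Summing over $t$ gives $C\xi^2a^2$, so (9) still holds.

Let $g_t$ be the resulting map, with the target metric divided by $\lambda_t$. Then (9) is (b). Part (a) follows from the support of $\theta_t$ and Step 4. ∎

## D Proof of Theorem 1

Take $W=4/\sqrt\varepsilon$ and $\xi=c\eta$, and apply Lemma 1 to every source factor $i$. Call the piece $j=(i,t)$ *active* at $x$ if $\lambda_j/K\le|x_i|\le K\lambda_j$. Discard the pieces that are active at no point of $X$. Finitely many remain, and each has $\lambda_j\le K$. Summing a geometric series gives
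$$\sum_{j\text{ active at }x}\lambda_j^2\le2K^2\sum_i|x_i|^2\le2K^2.\tag{10}$$
Fix $x,y\in X$ and put $\bar d^{\,2}=\mathbb E\sum_j\lambda_j^2\,d(g_j(x),g_j(y))^2$. Lemma 1(b) and Minkowski's inequality over the factors give
$$|\bar d-d(x,y)|\le\varepsilon\,d(x,y)+C\xi.\tag{11}$$

Let $p=\xi^2K^{-6}$. In (1), let the $\chi_j$ be independent of each other and of the pieces, with $\Pr(\chi_j=1)=p\lambda_j^2\le1$. Define
$$Z=\sum_Nd(F_N(x),F_N(y))^2,\qquad Z'=\sum_j\chi_j\,d(g_j(x),g_j(y))^2 .$$
Then $0\le Z\le16K^2$ and $\mathbb EZ'=p\,\bar d^{\,2}$.

Let $\nu$ be the number of sampled pieces that are active at $x$ or $y$. If $\nu\le1$, then $Z=Z'$. In general $Z'\le4K^2\nu$, so $|Z-Z'|\le8K^2\nu(\nu-1)$. By independence and (10), $\mathbb E\,\nu(\nu-1)\le(4pK^2)^2$. Therefore
$$|\mathbb EZ/p-\bar d^{\,2}|\le128\,pK^6=128\,\xi^2.$$

Let $F$ consist of $T$ independent copies of the whole construction, with all target distances divided by $\sqrt{pT}$. Then $d(F(x),F(y))^2$ is the average of $T$ copies of $Z/p\in[0,16K^8\xi^{-2}]$. Take $T=\lceil CK^{16}\xi^{-8}\log n\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$, this average is within $\xi^2$ of its mean for every pair.

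On that event, $|d(F(x),F(y))-\bar d|\le12\xi$. Together with (11), this gives the claimed error when $c$ is small. The total dimension is $4qT\le Ce^{16W}\xi^{-62}\log n$. ∎

## E Proof of Lemma 2

Write $\delta=\delta(f)$, and denote images under $f$ by the names of the original points. By symmetry, assume $a\ge b$. In $G$, the point $o$ is the midpoint of $A_i$ and $A_j$ for $i\ne j$. Hence
$$|d(o,A_i)-a|\le2\delta,\qquad d(A_i,A_j)\ge d(o,A_i)+d(o,A_j)-2\delta.$$

We first show that $b\le C\Lambda\delta$. We may assume $a>2\delta$. Choose minimizing geodesics from $o$ to the three points $A_i$. Two of them make an angle of at most $2\pi/3$. By (4),
$$\min\{a-2\delta,\ s\}\le C\delta,$$
where $s=\infty$ for nonnegative curvature. If the minimum is $a-2\delta$, we are done, since $b\le a$.

Otherwise $s\le C\delta$, and (5) holds with error $C\Lambda\delta$. Write $\lesssim$ and $\approx$ for relations that hold up to $O(\Lambda\delta)$. Whenever $z$ is the midpoint of $x$ and $y$ in $G$, (5) gives
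$$d(o,z)\lesssim\max\{d(o,x),d(o,y)\}-\tfrac12d(x,y).\tag{12}$$

Applying (5) to $o,B_1,A_i,A_j$ gives $a+b\lesssim\max\{d(A_i,B_1),d(A_j,B_1)\}$ for every pair $i\ne j$. So at least two of the three indices, say $i$ and $j$, satisfy
$$d(A_i,B_1)\approx d(A_j,B_1)\approx a+b.$$
By (12), both $d(o,M_{i1})$ and $d(o,M_{j1})$ are $\lesssim(a-b)/2$. On the other hand,
$$d(M_{i1},M_{j1})\ge d(A_i,A_j)-d(A_i,M_{i1})-d(A_j,M_{j1})\approx a-b.$$
In $G$, the midpoint of $M_{i1}$ and $M_{j1}$ is $\frac12B_1$. So (12) gives $d(o,\frac12B_1)\lesssim0$. Since $d(o,\frac12B_1)\approx b/2$, we obtain $b\le C\Lambda\delta$.

Finally, in every case,
$$\frac p{\sqrt2}\le d(o,M_{11})+\delta\le b+\frac{a+b}2+2\delta\le\frac a2+C\Lambda\delta.\qquad∎$$

## F Proof of Theorem 2

Use the set from Appendix B. A map as in the theorem gives a map $F=(f_1,\dots,f_k)$ on $X\subset Y^I$ with additive error at most $2\varepsilon$. For each point $P_S\in X$, define
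$$\alpha_S=\big(d(f_l(o),f_l(P_S))\big)_{l\le k}\in\mathbb R^k.$$
The hypothesis makes $\varepsilon$ small, so $3/4\le\|\alpha_S\|\le2$. Inequalities, maxima and minima of vectors are taken coordinatewise.

**Step 1: defects are small.** Let $x,z,y$ be a collinear triple of distinct points in a copy of $G$. Put $d=d(x,y)$ and $t=d(x,z)/d$. Let $v,v',w\in\mathbb R^k$ list the factor distances of the pairs $(x,z)$, $(z,y)$ and $(x,y)$. Since $0\le w\le v+v'$,
$$\frac{\|v-tw\|^2}t+\frac{\|v'-(1-t)w\|^2}{1-t}\le\frac{\|v\|^2}t+\frac{\|v'\|^2}{1-t}-\|w\|^2\le C\varepsilon.$$
The last step holds because the three norms are within $2\varepsilon$ of $td$, $(1-t)d$ and $d$, and $G$ is a fixed finite metric space.

Summing over the triples gives $\sum_l\delta(f_l)^2\le C\varepsilon$ on each copy of $G$. By Lemma 2, every split $S=U\sqcup V$ used in $X$ satisfies
$$\|\min(\alpha_U,\alpha_V)\|\le C\Lambda\sqrt\varepsilon,\qquad\alpha_S\le\frac{\max(\alpha_U,\alpha_V)}{\sqrt2}+\zeta,\tag{13}$$
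for some vector $\zeta\ge0$ with $\|\zeta\|\le C\Lambda\sqrt\varepsilon$. For an internal node $S$ of the tree, call this vector $\zeta_S$.

**Step 2: each leaf is spread over many factors.** Fix a leaf $S$. Put $\beta=1/100$ and $q=\lceil c_0m\rceil$, where $c_0$ is a small absolute constant. Let $J$ index the $q$ largest entries of $\alpha_S$, or all entries if $k<q$.

For $U\subset S$ with $|U|=m/2$, the restriction $\alpha_U|_J$ lies in the ball of radius $2$ in $\mathbb R^J$. This ball can be covered by $C_0^q$ sets of diameter $\beta$. So there is a family $\mathcal A$ of such sets $U$ whose restrictions are pairwise within $\beta$, and whose density in $\{0,1\}^S$ is
$$\mu\ge\frac1{(m+1)C_0^q}.$$

Any two subsets of $\{0,1\}^m$ of density at least $\mu$ are within Hamming distance $\sqrt{2m\log(1/\mu)}$. This follows from the two tails of the bounded differences inequality, applied to the distance from the first subset. Apply it to $\mathcal A$ and the family of complements of its members. If $c_0$ is small and $m_0$ is large, we get $U,U'\in\mathcal A$ such that $V=S\setminus U$ satisfies $|U'\triangle V|\le\beta^2m/2$.

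Then $d(P_{U'},P_V)\le\beta$, so $\|\alpha_{U'}-\alpha_V\|\le\beta+2\varepsilon$. It follows that $\|(\alpha_U-\alpha_V)|_J\|\le2\beta+2\varepsilon$. Since $\max(\alpha_U,\alpha_V)=\min(\alpha_U,\alpha_V)+|\alpha_U-\alpha_V|$, (13) gives
$$\|\alpha_S|_J\|\le2\beta+C\Lambda\sqrt\varepsilon\le\tfrac18.$$
Every entry of $\alpha_S$ outside $J$ is at most $2/\sqrt q$. With $\zeta_S=\alpha_S\mathbf 1_J$, we obtain
$$\alpha_S\le2/\sqrt q+\zeta_S,\qquad\|\zeta_S\|\le\tfrac18.\tag{14}$$

**Step 3: each factor follows one path.** For a factor $l$, let $S_0(l)=I$, and let $S_{j+1}(l)$ be the child of $S_j(l)$ with the larger $l$-th entry of $\alpha$. Iterating (13) and finishing with (14) gives
$$\alpha_I(l)\le\frac{2}{\sqrt{q2^L}}+\sum_{j=0}^L2^{-j/2}\,\zeta_{S_j(l)}(l).$$
There are $2^j$ nodes at depth $j$. As a vector indexed by $l$, the $j$-th summand therefore has norm at most
$$\Big(2^{-j}\sum_{S\text{ at depth }j}\|\zeta_S\|^2\Big)^{1/2}\le\max_{S\text{ at depth }j}\|\zeta_S\|.$$
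Taking norms,
$$\frac34\le\|\alpha_I\|\le2\sqrt{\frac k{q2^L}}+C\Lambda L\sqrt\varepsilon+\frac18.$$
By hypothesis, $C\Lambda L\sqrt\varepsilon\le1/8$. Hence $k\ge q2^L/16\ge c\,m2^L$. ∎

## G Proof of Theorem 3

**(a)** Let $m=\lfloor(n-1)/3\rfloor$. Take the product of $m$ circles of circumference $4\ell_j$, where $\ell_j=(10^5m)^j$. On each coordinate circle through $o$, choose four equally spaced points, including $o$.

Suppose a map into $k<m$ space forms multiplies every distance by a number in $[1,1.4]$. The $m$ intervals $[\ell_j/(100\sqrt m),\,100\ell_j]$ are disjoint. So one of them, say the $j$-th, contains the scale of no spherical target factor. Consider the image of the $j$-th quadrilateral.

- In a flat or hyperbolic factor, the sum of the squared diagonals is at most the sum of the squared sides, as in any CAT(0) space.
- In a sphere of scale above $100\ell_j$, each of these distances is at most $1.001$ times its chord. So the same inequality holds with a factor $1.003$.
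- The remaining spheres contribute at most $2\pi^2\ell_j^2/10^4<0.002\,\ell_j^2$ in total to the squared diagonals.

Summing gives $8\le1.003\cdot4\cdot1.4^2+0.002<7.9$, a contradiction.

**(b)** It suffices to embed $n$ points of each factor into Hilbert space, without contraction and with expansion $O(\sqrt{\log\log n})$. We then take the direct sum and apply the JL lemma. For spheres, the chordal embedding scaled by $\pi/2$ works. For hyperbolic space of scale one, we combine three kinds of maps.

*Large distances.* By Gromov's tree approximation [25], the points map into a weighted tree with $O(n)$ vertices such that $d-C\log n\le d_{\rm tree}\le d$. By [21], this tree has a noncontracting Hilbert embedding with expansion $O(\sqrt{\log\log n})$. Pairs with $d\ge2C\log n$ are separated by at least $d/2$.

*Small distances.* The function $\sqrt{\log\cosh d}$ is a Hilbertian distance [26]. It is at most $d$, and it is comparable to $d$ on any bounded range.

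*Intermediate distances.* For $z\in\mathbb R$, let $\varphi_z(\omega)$ be unit feature vectors of the Gaussian kernel $\exp(-\frac12\sinh^2(z_+)|\omega-\omega'|^2)$. For $T\ge1$, let $w(y)=\min\{y,T-y\}_+$, and define an $L^2$-valued map by
$$\Phi_T(r,\omega)=\big(z\mapsto T^{-1/2}\,w(r-z)\,\varphi_z(\omega)\big).$$
Its radial derivative has norm one. By Appendix A.1, its derivative in a unit angular direction has squared norm
$$\frac1T\int w(r-z)^2\,\frac{\sinh^2(z_+)}{\sinh^2r}\,dz\le\int_0^\infty y^2e^{-2y}\,dy<1.$$
So $\Phi_T$ is $2$-Lipschitz. Also $\|\Phi_T\|^2=T^2/12$.

Let $(a,\omega)$ and $(b,\omega')$, with $a\ge b$, be at distance at least $4T+C_1$ for a large absolute constant $C_1$. If $a-b\ge T$, their images are orthogonal. Otherwise, (3) gives $b-T\ge\log(1/u)+2$, so the kernel is at most $1/2$ on the common support. In both cases the images are at least $T/\sqrt{12}$ apart.

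Use $\Phi_T$ for all powers of two up to $2C\log n$. There are $O(\log\log n)$ of them. The direct sum of all these maps has expansion $O(\sqrt{\log\log n})$ and separates every pair by at least $c\,d$. Rescaling completes the proof. ∎
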